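\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\AWM}{\mathrm{AWM}}
\newcommand{\cC}{\mathcal C}
\newcommand{\bx}{\mathbf x}
\newcommand{\bl}{\mathbf l}
\newcommand{\p}{\mathsf p}
\newcommand{\q}{\mathsf q}
\newtheorem{theorem}{Theorem}

\title{An Elementary Proof of the Regret Guarantees\\ for Automata-based Expert Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Mohri and Yang on
online learning against the expert sequences accepted by a weighted automaton.
The algorithm, the constants and the tuned learning rate are unchanged. The
original proof imports two results, Hoeffding's lemma and the monotonicity of the
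R\'enyi entropy, and we need neither. The constant $\frac18$ arises as
$\frac1{24}+\frac1{12}$ from a scalar inequality of Delyon, which is verified by
one differentiation. We also show that two hypotheses, used in the original proof
but missing from its statement, cannot be dropped. Finally, we apply the same
argument to approximate automata and to sleeping experts.
\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner repeatedly chooses a distribution
over experts, observes their losses, and pays the average loss under that
distribution. The basic method is exponential weighting
\citep{Vovk90,LW94,FS97}, whose cumulative loss is never much larger than that of
the best single expert.

When no single expert is good throughout, it is more informative to compete with
sequences of experts. \citet{HW98} treated sequences with few shifts, and
\citet{KdR13} studied priors on sequences given by hidden Markov models.
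\citet{MY17} let a weighted finite automaton (WFA) specify the competitors. Their
main result, Theorem~1 of that paper, bounds the regret of the Automata
Weighted-Majority algorithm (AWM) in terms of the R\'enyi entropy of the
distribution defined by the automaton.

There are two usual ways to analyze exponential weights with learning rate $\eta$
over $T$ rounds. The simpler one averages a scalar bound such as
$e^u\le 1+u+u^2$, valid for $u\le1$, and then uses $1+v\le e^v$. It loses a
constant factor. The other gives the term $\eta T/8$ required here
\citep[Theorem~2.2]{CBL06}, and is the one followed by Mohri and Yang. It rests on
the lemma of \citet{Hoeffding63}, which contains the analytic work. Both are still
in use: see \citet[Appendix~C]{DDFS26} for the first and
\citet[Appendix~D]{NT26} for the second.

In this paper, we show that the simpler method already gives $\eta T/8$, for every
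$\eta>0$. It suffices to measure the losses from the midpoint of their range and
to use the scalar bound
\begin{equation}
\label{eq:scalar}
e^{u-u^2/6}\le 1+u+\frac{u^2}{3}\qquad(u\in\mathbb R).
\end{equation}
This inequality is due to \citet[Proposition~12]{Delyon09}, and
\citet[Lemma~A.1]{BT19} prove a family of such inequalities by differentiation.
These authors apply it to martingale increments, which have mean zero. The rest
of the regret calculation, which follows the normalized weight of one competitor,
is also classical (see, e.g., \citealp{FS99}).

Our contribution is the observation that \eqref{eq:scalar}, applied at the midpoint
instead of the mean, yields exactly Hoeffding's constant, together with a tuning
argument that does not use the monotonicity of the entropy. We know of no earlier
use of \eqref{eq:scalar} in this way. After fixing notation
(Section~\ref{sec:setup}), we state the theorem and compare the proofs
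(Section~\ref{sec:awm}), and then give two extensions (Section~\ref{sec:ext}). The
complete proof, including that of \eqref{eq:scalar}, is in
Appendix~\ref{app:awm}.

\section{Learning setup}
\label{sec:setup}

We use the framework of \citet{MY17}. Let $\Sigma$ be a set of $N$ experts. In
round $t=1,\dots,T$, an algorithm $\mathcal A$ chooses a distribution $\p_t$ on
$\Sigma$ and then sees a loss vector $\bl_t\in[0,1]^N$. Its regret against a
sequence $\bx\in\Sigma^T$, whose $t$th symbol is $\bx[t]$, is
\[
R[\bx]=\sum_{t=1}^T\big(\p_t\cdot\bl_t-l_t[\bx[t]]\big).
\]
A WFA $\cC$ gives each $\bx\in\Sigma^T$ a finite weight $\cC(\bx)\ge0$, and
\emph{accepts} $\bx$ if that weight is positive. Nothing else about automata will
be needed. Let $K\ge1$ be the number of accepted sequences of length $T$, and let
$\q$ be the distribution on them proportional to $\cC$. Sums and extrema over $\bx$
range over these $K$ sequences unless we say otherwise. The \emph{weighted} and
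\emph{unweighted regrets} are
\[
\Reg_T(\mathcal A,\cC)=\max_{\bx}\big\{R[\bx]+\log(K\q[\bx])\big\},
\qquad
\Reg^0_T(\mathcal A,\cC)=\max_{\bx}R[\bx].
\]
The R\'enyi entropy of order $\eta\ge0$ is
\[
H_\eta(\q)=\frac1{1-\eta}\log\sum_{\bx}\q[\bx]^\eta .
\]
At $\eta=1$ it is defined as the limit of this expression, which exists because
$\log\sum_\bx\q[\bx]^\eta$ is differentiable in $\eta$ and vanishes at $1$. Thus
$H_\eta(\q)$ is continuous on $[0,\infty)$, and $H_0(\q)=\log K$.

\section{Automata Weighted-Majority algorithm}
\label{sec:awm}

Given $\eta>0$, AWM keeps a distribution $\q_t$ on the accepted sequences:
\begin{equation}
\label{eq:update}
\q_1[\bx]\propto\q[\bx]^\eta,
\qquad
\q_{t+1}[\bx]\propto\q_t[\bx]\,e^{-\eta\, l_t[\bx[t]]}.
\end{equation}
In round $t$ it plays the marginal $\p_t[a]=\sum_{\bx:\,\bx[t]=a}\q_t[\bx]$. Its
guarantees are as follows.

\begin{theorem}[Mohri and Yang]
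\label{th:awm}
Fix any WFA $\cC$ and any losses in $[0,1]$.
\begin{enumerate}
\item[(i)] For every $\eta>0$,
\[
\Reg_T(\AWM,\cC)\le\frac{\eta T}8+\frac1\eta\log\Big[K^\eta\sum_\bx\q[\bx]^\eta\Big].
\]
\item[(ii)] For $\eta\le1$, this bound is at most $\frac{\eta T}8+\frac1\eta\log K$.
\item[(iii)] If $K\ge2$, there is a learning rate $\eta^*>0$, strictly decreasing
in $T$ for a given probability vector $\q$, with which
\[
\Reg_T(\AWM,\cC)\le\sqrt{\frac{T H_{\eta^*}(\q)}2}-H_{\eta^*}(\q)+\log K .
\]
\item[(iv)] For every $\eta>0$,
\[
\Reg^0_T(\AWM,\cC)\le\frac{\eta T}8+\frac1\eta\log K
+\log\frac{\max_\bx\q[\bx]}{\min_\bx\q[\bx]} .
\]
In particular, for every $\cC$, running AWM with equal weights on the accepted
sequences gives $\Reg^0_T\le\frac{\eta T}8+\frac1\eta\log K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:awm}. Its idea is the following. Subtracting
$\frac12$ from all losses does not change \eqref{eq:update}, and puts the exponent
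$u$ in $[-\frac\eta2,\frac\eta2]$. A bound $e^u\le1+u+cu^2$ then costs $c\eta^2/4$
per round, so we would like $c=\frac12$. That bound is false for every $u>0$.
Inequality \eqref{eq:scalar} repairs it by splitting $\frac12=\frac16+\frac13$ and
moving the first part into the exponent. Since $u^2$ is then replaced by the
constant $\eta^2/4$ in both places, the move costs nothing.

\medskip\noindent
{\bf Comparison with earlier proofs}. The simplest earlier complete proof that we
know is the potential argument combined with the change-of-measure proof of
Hoeffding's lemma \citep[Lemma~2.2]{BLM13}. There, one differentiates the
logarithmic moment generating function twice, recognizes a variance under a tilted
distribution, bounds that variance by $\frac14$, and applies Taylor's theorem.
Hoeffding's own proof first reduces to a two-point distribution and then also uses
a second-order expansion. Here these steps are replaced by the sign of one first
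derivative of a fixed function, which involves neither the distribution nor
$\eta$. The only operation on the distribution is to average an affine bound.

For (iii), Mohri and Yang solve $\eta^2T=8H_\eta(\q)$ using the fact that $H_\eta$
is non-increasing in $\eta$ \citep{vEH14}. We take the smallest solution, which
decreases in $T$ whether or not $H_\eta$ is monotone. Their argument shows that the
solution is unique, so the two learning rates coincide, but the theorem does not
need uniqueness. The earlier proof is already short once its two cited results are
granted. The simplification lies in doing without them.

\medskip\noindent
{\bf Hypotheses}. The statement printed by \citet{MY17} has no condition
$\eta\le1$ in (ii) and no last term in (iv). Their proof assumes $\eta<1$ for the
former and sets $\q[\bx]=1/K$ for the latter. Without these restrictions both
claims are false.

For (ii), take $T=1$, $N=K=16$, $\eta=2$ and zero losses, and give one expert
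probability $\frac12$. The weighted regret is $\log8$, which exceeds
$\frac{\eta T}8+\frac1\eta\log K=\frac14+\log4$.

For (iv), let $\cC$ accept only $a^T$ and $b^T$, with weights $1$ and $e^{-T}$, and
let $l_t[a]=1$ and $l_t[b]=0$ for all $t$. Then
$\p_t[a]/\p_t[b]=e^{\eta(T-t+1)}>1$, so $\Reg_T^0>T/2$. For $\eta=1$ and $T\ge2$,
this exceeds $T/8+\log2$.

Lastly, as in the original proof, $\q$ is held fixed when $T$ varies in (iii).
Theorem~\ref{th:awm} thus contains everything that proof establishes, and (iv)
extends it to non-uniform weights.

\section{Extension to approximate automata and sleeping experts}
\label{sec:ext}

Mohri and Yang also study two variants of AWM. In the first, the algorithm is run
with the distribution $\widehat\q$ of a smaller automaton, whose support contains
that of $\q$. The error is measured by
$D_\infty(\q\|\widehat\q)=\max_\bx\log(\q[\bx]/\widehat\q[\bx])$.

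The second, AwakeAWM, follows \citet{FSSW97}. In round $t$ only the experts in a
set $A_t$ are available. Call $\bx$ \emph{awake} if $\bx[t]\in A_t$, and ignore
rounds in which no accepted sequence is awake. The algorithm plays $\p_t^{A_t}$,
which is $\p_t$ conditioned on $A_t$. It applies the update in \eqref{eq:update}
to the awake sequences only, keeping their total mass fixed.

Our argument also gives the leading bound of their Theorem~2, and their Theorem~5.

\begin{theorem}[Mohri and Yang]
\label{th:ext}
Let $\eta>0$. When run with $\widehat\q$, AWM satisfies
\[
\Reg_T(\AWM,\cC)\le\frac{\eta T}8
+\frac1\eta\log\Big[K^\eta\sum_{\bx\in\Sigma^T}\widehat\q[\bx]^\eta\Big]
+D_\infty(\q\|\widehat\q).
\]
When started from the uniform distribution on the accepted sequences, AwakeAWM
satisfies, for every distribution $\mu$ on them,
\[
\sum_{t=1}^T\ \sum_{\bx:\,\bx[t]\in A_t}\mu[\bx]
\Big(\p_t^{A_t}\cdot\bl_t-l_t[\bx[t]]-\frac\eta8\Big)\le\frac1\eta\log K .
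\]
\end{theorem}

The proof is in Appendix~\ref{app:ext}.

\section{Conclusion}

The regret guarantees of AWM, with their original constants, follow from one scalar
inequality, Bernoulli's inequality and the intermediate value theorem. The argument
uses no property of automata, so it also gives the standard $\eta T/8$ bound for
exponential weights with any prior on a finite set.

\appendix

\section{Proof of Theorem~\ref{th:awm}}
\label{app:awm}

\begin{proof}
The function $e^{u^2/6-u}(1+u+u^2/3)$ has derivative $\frac{u^3}9e^{u^2/6-u}$. Its
minimum is therefore its value $1$ at $u=0$, which proves \eqref{eq:scalar}.

Put $u_t[\bx]=\eta\big(\frac12-l_t[\bx[t]]\big)$ and write $\E_t$ for the average
under $\q_t$, so that the update is $\q_{t+1}=\q_t\,e^{u_t}/\E_t[e^{u_t}]$. Since
$u_t^2\le\eta^2/4$, inequality \eqref{eq:scalar} gives
$e^{u_t-\eta^2/24}\le1+u_t+\eta^2/12$. Averaging and using $1+v\le e^v$, we get
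\begin{equation}
\label{eq:step}
\E_t[e^{u_t}]\le e^{\eta^2/24}\Big(1+\E_t[u_t]+\frac{\eta^2}{12}\Big)
\le e^{\E_t[u_t]+\eta^2/8}.
\end{equation}
As $u_t[\bx]-\E_t[u_t]=\eta\,(\p_t\cdot\bl_t-l_t[\bx[t]])$, every accepted $\bx$
satisfies
\[
1\ge\q_{T+1}[\bx]=\q_1[\bx]\prod_{t=1}^T\frac{e^{u_t[\bx]}}{\E_t[e^{u_t}]}
\ge\q_1[\bx]\,e^{\eta R[\bx]-\eta^2T/8}.
\]
Taking logarithms and inserting the definition of $\q_1$ yields
\begin{equation}
\label{eq:key}
R[\bx]+\log\q[\bx]\le\frac{\eta T}8+\frac1\eta\log\sum_{\mathbf y}\q[\mathbf y]^\eta .
\end{equation}
Adding $\log K$ to both sides proves (i). Bounding the sum by
$K\max_{\mathbf y}\q[\mathbf y]^\eta$ proves (iv).

Bernoulli's inequality states that $z^\eta\le1+\eta(z-1)$ for $z>0$ and
$0\le\eta\le1$, and that the reverse holds for $\eta\ge1$. Summing it over the $K$
values $z=K\q[\bx]$ gives $K^\eta\sum_\bx\q[\bx]^\eta\le K$ for $\eta\le1$, which
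is (ii), and the reverse for $\eta\ge1$. In both cases, taking logarithms and
dividing by $1-\eta$ gives $H_\eta(\q)\le\log K$ (at $\eta=1$, by continuity).

For (iii), the continuous function $g_T(\eta)=\eta^2T-8H_\eta(\q)$ equals
$-8\log K<0$ at $0$ and is non-negative at $\sqrt{(8\log K)/T}$. Let $\eta^*>0$ be
its smallest zero. If $T'>T$, then $g_{T'}(0)<0<g_{T'}(\eta^*)$, so $g_{T'}$ has a
zero below $\eta^*$. Hence $\eta^*$ is strictly decreasing in $T$. At
$\eta=\eta^*$, the bound (i) reads
\[
\Reg_T(\AWM,\cC)\le\frac{\eta^*T}8+\frac{H_{\eta^*}(\q)}{\eta^*}-H_{\eta^*}(\q)+\log K .
\]
The first two terms are equal because $g_T(\eta^*)=0$, and their product is
$TH_{\eta^*}(\q)/8$. Their sum is therefore $\sqrt{TH_{\eta^*}(\q)/2}$.
\end{proof}

\section{Proof of Theorem~\ref{th:ext}}
\label{app:ext}

\begin{proof}
For the first bound, apply \eqref{eq:key} with $\widehat\q$ in place of $\q$ to a
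sequence $\bx$ accepted by $\cC$. Then add $\log K$ and use
$\log\q[\bx]\le\log\widehat\q[\bx]+D_\infty(\q\|\widehat\q)$.

For the second, let $\E_t$ be the average under $\q_t$ conditioned on the awake
sequences. The weight of an awake sequence is multiplied by
$e^{u_t[\bx]}/\E_t[e^{u_t}]$, and the other weights do not change. The derivation
of \eqref{eq:step} is valid for any distribution, so every accepted $\bx$ satisfies
\[
1\ge\q_{T+1}[\bx]\ge\frac1K\exp\bigg(\eta\sum_{t:\,\bx[t]\in A_t}
\Big(\p_t^{A_t}\cdot\bl_t-l_t[\bx[t]]-\frac\eta8\Big)\bigg).
\]
Taking logarithms and averaging over $\bx\sim\mu$ gives the claim.
\end{proof}

\end{document}
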